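# Error Bounds for Max/Min Fuzzy Time Series Classification and Their Relation to Three-State Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate the max/min *PREdictive MOdular Fuzzy System* (PREMOFS) of Petridis and Kehagias can be made by a choice of positive membership functions. The prediction errors are assumed independent and identically distributed in time. Let $\gamma$ be the largest likelihood ratio of two sources divided by the smallest. With one-step errors and any number of modules, the long-run error rate averaged over the two sources is at least $1/(\gamma+\ln\gamma+3)$. For two modules and atomless error laws we construct membership functions whose error rate is at most $1/(\gamma+1)$ plus any prescribed tolerance. Hence, for large $\gamma$, the best two-module system is asymptotically as accurate as the best automaton with *three states*. For two symmetric sources with finite $\gamma$, every fixed sliding window leaves a positive error rate, uniformly over decreasing membership functions. For two shifted Gaussian sources convergence is possible, and we find the best exponent of its rate, which is slower than any power of time.

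## 1 Introduction

The following *time series classification* problem is considered. One of $K$ known sources emits $X_1,X_2,\dots$, a predictor is available for each source, and the active source must be named at every step. The PREMOFS of Petridis and Kehagias [10] keeps one membership grade per source. Each grade is combined with the latest prediction error by a fuzzy **AND**, and is then normalized by a fuzzy **OR**.

Two versions are analyzed in [10]. The sum/product version converges whenever one predictor has the smallest Cesàro average of squared errors (condition **A2** there). The max/min version is proved to converge under the much stronger condition **B2**, by which one predictor wins with a fixed margin in *every* window. The difference is attributed there to a technical difficulty. It is also remarked that any decreasing function of the error may serve as membership function.

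It is therefore natural to ask whether a better proof, or a better membership function, would give the max/min version the same guarantee. We show that neither can. The comparison which measures the shortfall comes from finite-memory testing, surveyed in [1]. Hellman and Cover [8] considered two equally likely i.i.d. sources with likelihood ratio range $\gamma$. They proved that the infimum of the long-run error over time-invariant randomized automata with $m$ states is

$$\frac{1}{1+\gamma^{(m-1)/2}}. \tag{1}$$

Their theorem does not apply to PREMOFS, whose grades are real numbers that can depend on the entire past. We prove that the two-module max/min system with one-step errors nevertheless obeys (1) with $m=3$, to first order as $\gamma\to\infty$, when the error laws are atomless.

The normalized minimum is a standard fusion rule of possibility theory [5], and repeated fuzzy fusion has been compared with product fusion by simulation [9]. We know of no published error bound for the max/min recursion that is uniform over membership functions. The closest probabilistic model is the *random exchange process* $R_t=\max(R_{t-1}-T_t,W_t)$, whose recurrence is studied by Zerner [12]. PREMOFS gives a two-sided relative of this process, whose sign must be compared under two input laws.

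Several of our tools are classical: level crossing balance [2], dual chains in the spirit of Siegmund [11], Erickson's renewal estimate [6] and Harris's inequality [7]. The use of extreme observations when the likelihood ratio is unbounded goes back to [3, 8]. Rates of the form $\exp(-c\sqrt{\ln t})$ are familiar from finite automata in Gaussian noise [4].

Section 2 defines the algorithm. Section 3 states the results, Section 4 discusses them and Section 5 concludes. All proofs are in the Appendix.

## 2 Classification by Max/Min Inference

Let $e_t^k=X_t-\hat X_t^k$ be the error of the $k$-th predictor, available from time $1-N$ on, and let $E_t^k=[e_t^k,\dots,e_{t-N}^k]$. We write the membership value given to source $k$ at time $t$ as $\exp(-\ell_t^k)$, and call $\ell_t^k\in[0,\infty)$ its *penalty*. Starting from $0<\mu_0^k\le1$, the algorithm computes

$$\mu_t^k=\frac{\mu_{t-1}^k\wedge \exp(-\ell_t^k)}{\bigvee_{l=1}^K\left(\mu_{t-1}^l\wedge \exp(-\ell_t^l)\right)},\qquad \hat Z_t=\arg\max_k\mu_t^k. \tag{2}$$

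Ties are resolved by a fixed order of priority. The penalties allowed in [10] have the form

$$\ell_t^k=\psi(|E_t^k|),\qquad \psi\text{ nondecreasing}, \tag{3}$$

and the algorithm analyzed there has quadratic $\psi$.

Choose any two sources and call them 1 and 2, source 1 having the higher priority. Let $P$ and $Q$ denote probabilities when source 1 and source 2, respectively, is active. Define

$$\epsilon_t\doteq\tfrac12\left[P(\hat Z_t\ne1)+Q(\hat Z_t\ne2)\right],\qquad \bar\epsilon\doteq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\epsilon_t .$$

Thus $\bar\epsilon$ is the long-run expected fraction of misclassified steps, which corresponds to the figure of merit used in [10].

The following conditions will be used.

**C1** Under each of the two sources the vectors $\xi_t=(e_t^1,\dots,e_t^K)$ are i.i.d. Their laws are also denoted by $P$ and $Q$.

**C2** $P\le R_1Q$ and $Q\le R_2P$ for finite constants $R_1,R_2$. With the least such constants, $\gamma\doteq R_1R_2$.

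**C3** $\ell_t^k=\psi_k(\xi_t)$, where $\psi_1,\dots,\psi_K$ are arbitrary measurable functions with values in $[0,\infty)$.

Condition **C1** concerns the errors, and the observations themselves may be dependent. For instance, it holds for

$$X_t=f(X_{t-1},\dots,X_{t-M})+\theta_k+\nu_t,\qquad \hat X_t^k=f(X_{t-1},\dots,X_{t-M})+\theta_k, \tag{4}$$

with any $f$ and i.i.d. noise $\nu_t$. Condition **C3** contains (3) with $N=0$. It also permits each module to have its own membership function, which need not be monotone.

## 3 Limits on Classification Accuracy

### 3.1 One-step errors

**Theorem 1** *If **C1**, **C2** and **C3** hold, then for every $K\ge2$ and all initial grades*

$$\bar\epsilon\ \ge\ \frac1{\gamma+\ln\gamma+3}.$$

In the remaining theorems $K=2$ and $\mu_0^1=\mu_0^2=1$.

**Theorem 2** *Let $\delta>0$.*

*(a) If **C1** and **C2** hold, $\gamma>1$, and $P,Q$ have no atoms, then there are penalties satisfying **C3** for which*

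$$\lim_{t\to\infty}\epsilon_t\le\frac1{\gamma+1}+\delta .$$

*(b) For every $\gamma>1$ there is such a pair of sources, independent of $\delta$, for which the penalties can be taken in the form (3) with $N=0$, the predictors being the source means.*

Hence, in the setting of Theorem 2(a),

$$\frac1{\gamma+\ln\gamma+3}\ \le\ \inf_{\psi_1,\psi_2}\bar\epsilon\ \le\ \frac1{\gamma+1}. \tag{5}$$

The right side is (1) with $m=3$, and the ratio of the two sides tends to one as $\gamma\to\infty$. For $\gamma\ge4$ we have $1+\gamma^{3/2}>\gamma+\ln\gamma+3$. A suitable automaton with *two bits* of memory then distinguishes the two sources better than every system covered by Theorem 1.

### 3.2 Sliding windows

**Theorem 3** *Suppose that **C1** and **C2** hold, together with*

**C4** *the law of $(|e_t^1|,|e_t^2|)$ under source 1 equals the law of $(|e_t^2|,|e_t^1|)$ under source 2.*

*Then, for every $N\ge0$ and all penalties of the form (3),*

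$$\bar\epsilon\ \ge\ \frac{1}{768\,(N+1)^2\,(2\gamma)^{2N+1}}.$$

Condition **C4** holds in (4) whenever the noise is symmetric. The constants have not been optimized; what matters is that the bound does not depend on $\psi$.

### 3.3 Gaussian noise

In Gaussian noise **C2** fails, and convergence becomes possible.

**Theorem 4** *Consider two scalar sources (4) with standard normal noise and $\theta_1-\theta_2=d>0$. Use penalties (3) with any $N\ge0$ and a continuous, unbounded $\psi$.*

*(a) For every such $\psi$,*

$$\limsup_{t\to\infty}\frac{\ln\epsilon_t}{\sqrt{2\ln t}}\ \ge\ -d\sqrt{N+1}. \tag{6}$$

*If $\mathbb E_P\,\psi(|E_t^2|)<\infty$, as it is for quadratic $\psi$, then $\inf_t\epsilon_t>0$.*

*(b) For $\psi(r)=\exp(r^2)$ equality holds in (6). Moreover, almost surely the grade of the active source tends to one and the other grade tends to zero.*

So the membership function of [10] fails to converge even in Gaussian noise. A doubly exponential one converges, with the best possible exponent in (6).

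## 4 General Considerations

**A. Origin of the Bound.** The advantage of the leading source is worn down by the *sum* of its own penalties. It is restored only by a *single* penalty of the rival that exceeds the whole advantage. Thus favorable evidence does not accumulate. A change of source alters the frequencies of the two kinds of event by factors of at most $R_1$ and $R_2$, which is why $\gamma$ appears to the first power.

**B. An Example.** Take (4) with two sources, $\theta_1-\theta_2=1$ and Laplace noise of density $\frac12\exp(-|x|)$. Then $\ln\gamma=2$. The average squared errors tend almost surely to 2 for the correct predictor and to 3 for the other. The sum/product PREMOFS therefore converges, by Theorem 1 of [10]. The one-step max/min PREMOFS has $\bar\epsilon>0.08$ for every choice of membership functions. By Theorem 3, no fixed window and no penalties (3) make it converge.

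**C. Disjoint Windows.** Suppose the grades are updated once every $N+1$ steps, from disjoint windows. Treating a window as one observation, Theorems 1 and 2(a) apply with $\gamma^{N+1}$ in place of $\gamma$. This corresponds to $2N+3$ states in (1).

**D. Scope.** As in the convergence theorems of [10], one source is active throughout and no threshold is imposed on the grades. The construction in Theorem 2 uses penalties of very many orders of magnitude. Its purpose is to show that the lower bound is asymptotically sharp, and it is not proposed for practical use.

## 5 Conclusion

For i.i.d. prediction errors, the following limits of max/min inference have been established.

1. With one-step errors the error rate is at least $(1-o(1))/\gamma$ as $\gamma\to\infty$. For two modules the constant one is best possible.
2. For two symmetric sources with finite $\gamma$, no fixed window and no decreasing membership function restore convergence. Hence **B2** of [10] cannot be replaced by **A2**.
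3. For two shifted Gaussian sources the best exponent in (6) is $-d\sqrt{N+1}$.

Two questions remain open. We have not determined whether the infimum in (5) equals $1/(\gamma+1)$ exactly. Nor have we determined the correct power of $\gamma$ in Theorem 3.

## A Appendix

Put $x_t^k=-\ln\mu_t^k\ge0$, $a_t=\ell_t^1$, $b_t=\ell_t^2$ and $z_t=x_t^2-x_t^1$. The normalization in (2) cancels from $z_t$, so

$$z_t=\max(x_{t-1}^2,b_t)-\max(x_{t-1}^1,a_t). \tag{7}$$

**Proof of Theorem 1:**

*Step 1: a stationary experiment.* Fix $0<\lambda<1$. Let $\tau$ be independent of the data and equal to $t\ge0$ with probability $(1-\lambda)\lambda^t$. Write $x=x_\tau$ and $z=z_\tau$. Now make one further independent move.

- With probability $\lambda$, make a step of (2), with penalties $a,b$ for sources 1 and 2, and put $r=b-a$.
- Otherwise return to the initial grades, and put $a=\infty$, $r=z_0$.

The resulting value $z'$ has the same law as $z$. The pair $(a,r)$ is independent of everything up to time $\tau$, and its two laws satisfy the inequalities of **C2**. From (7), for both kinds of move:

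(i) $z'$ lies between $z$ and $r$;

(ii) $z'\ge z-a$;

(iii) if $x^1=0$, then $z'=\max(z-a,r)$;

(iv) if $x^2=0$, then $z'\ge z+r$.

*Step 2: comparison of the two sources.* To handle ties, let $\succ$ stand for either $\ge$ or $>$. Let $C_1,C_2$ be events determined by time $\tau$, such that $x^1=0$ on $C_1$, while $x^2=0$ and $z\not\succ0$ on $C_2$. For $y\ge0$ define

$$H(y)=1-P(C_1,\ z\succ y),\qquad G(y)=Q(z\succ y),\qquad \pi(ds)=Q(C_2,\ -z\in ds),$$

with $H(\infty)=1$ and $G(\infty)=0$. We claim that

$$\gamma\,G(0)\ \ge\ -\int\ln H(s)\,\pi(ds). \tag{8}$$

Suppose first that $P(r\not\succ0,\ a>0)=0$. Then $z_0\succ0$, and by (i) and (ii) the relation $z\succ0$ persists almost surely under both sources. Thus $\pi=0$ and (8) is trivial. We may therefore fix $\eta>0$ with

$$P(r\not\succ0,\ a\ge\eta)>0. \tag{9}$$

Since $z$ and $z'$ have the same law, the upcrossing $\{z\not\succ y,\ z'\succ y\}$ and the downcrossing $\{z\succ y,\ z'\not\succ y\}$ are equally likely. By (i), the first requires $r\succ y$ and the second requires $r\not\succ y$.

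Under $P$, an upcrossing has probability at most $H(y)P(r\succ y)$. Counting only the downcrossings that start in $C_1$, and using (iii), we get

$$\mathbb E_P[H(y+a)-H(y);\ r\not\succ y]\le H(y)\,P(r\succ y).$$

By (9), $H(y)=0$ would imply $H(y+\eta)=0$, and hence $H=0$ for all larger arguments. This is impossible, since $H(y)\to1$. So $L=-\ln H$ is bounded and decreases to zero. Dividing by $H(y)$ and using $\ln u\le u-1$ gives

$$\mathbb E_P[L(y)-L(y+a);\ r\not\succ y]\le P(r\succ y). \tag{10}$$

Under $Q$, bound the upcrossings from below by (iv) and the downcrossings from above by (ii):

$$\int Q(r\succ y+s)\,\pi(ds)\le \mathbb E_Q[G(y)-G(y+a);\ r\not\succ y].$$

Both sides integrate nonnegative functions of $(a,r)$. Hence, by **C2**,

$$\int P(r\succ y+s)\,\pi(ds)\le\gamma\,\mathbb E_P[G(y)-G(y+a);\ r\not\succ y]. \tag{11}$$

Put $J(y)=\int L(y+s)\,\pi(ds)-\gamma G(y)$. Apply (10) at $y+s$. As $L$ is nonincreasing, the inequality remains true when $\{r\not\succ y+s\}$ is replaced by the smaller event $\{r\not\succ y\}$. Integrating over $s$ and using (11), we obtain

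$$\mathbb E_P[J(y)-J(y+a);\ r\not\succ y]\le0\qquad(y\ge0).$$

Consider the chain that starts at $Y_0=0$ and, for independent $P$-copies of $(a,r)$, moves from $y$ to $y+a$ if $r\not\succ y$ and otherwise stays at $y$. Then $J(Y_n)$ is a bounded submartingale. By (9), $Y_n\to\infty$ almost surely, so $J(Y_n)\to0$. Therefore $J(0)\le0$, which is (8).

*Step 3: adding the two errors.* Take $C_k=\{\tau\ge1,\ \hat Z_\tau=k\}$. On $C_1$ we have $x^1=0$ and $z\ge0$. On $C_2$ we have $x^2=0$ and $z<0$. Put $\alpha=1-P(C_1)$, $\beta=1-Q(C_2)$, and

$$\pi_1(ds)=P(C_1,\ |z|\in ds),\qquad \pi_2(ds)=Q(C_2,\ |z|\in ds).$$

Apply (8) with $\ge$. Then exchange the sources and apply it with $>$. The sum of the two inequalities yields

$$\gamma(\alpha+\beta)\ge-\int\ln\big(\alpha+\pi_1[0,s)\big)\,\pi_2(ds)-\int\ln\big(\beta+\pi_2[0,s]\big)\,\pi_1(ds).$$

The right side equals $\int(-\ln u\,dv-\ln v\,du)$ along a monotone path from $(\alpha,\beta)$ to $(1,1)$. The path is $u=\alpha+\pi_1[0,s]$, $v=\beta+\pi_2[0,s]$, with each jump filled by raising first $v$ and then $u$.

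Define the continuously differentiable function

$$W(u,v)=2\max(u,v)-(u+v)\ln\max(u,v).$$

For $u\le v$ we have $W_u=-\ln v$ and $W_v=1-u/v-\ln v\le-\ln u$. By symmetry, $W_u\le-\ln v$ and $W_v\le-\ln u$ everywhere. So the integral is at least $W(1,1)-W(\alpha,\beta)$.

With $\epsilon=(\alpha+\beta)/2$ and $m=\max(\alpha,\beta)\in[\epsilon,2\epsilon]$, this gives

$$\gamma\epsilon\ge1-m+\epsilon\ln m\ge1-2\epsilon+\epsilon\ln(2\epsilon).$$

Thus $w=1/\epsilon$ satisfies $w-\ln w\le\gamma+2-\ln2$. On the other hand $w_0=\gamma+\ln\gamma+3$ is at most $4\gamma$, so $w_0-\ln w_0\ge\gamma+3-\ln4>\gamma+2-\ln2$. Since $w-\ln w$ increases on $[1,\infty)$, we conclude that $\epsilon>1/w_0$.

Finally, $\epsilon=(1-\lambda)\big(1+\sum_{t\ge1}\lambda^t\epsilon_t\big)$. The upper limit of these Abel means as $\lambda\to1$ is at most the upper Cesàro limit $\bar\epsilon$. •

In the remaining proofs $K=2$ and $z_0=0$. Then $x_t^2=z_t^+$ and $x_t^1=z_t^-$, so (7) becomes

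$$z_t=\max(z_{t-1}^+,b_t)-\max(z_{t-1}^-,a_t). \tag{12}$$

The right side is nondecreasing in $z_{t-1}$ and $b_t$, and nonincreasing in $a_t$. Also

$$z_t\le z_{t-1}+b_t,\qquad z_t\le\max(z_{t-1},b_t)-a_t. \tag{13}$$

Iterating these inequalities gives

$$z_t\le\max_{1\le u\le t}(b_u-a_u-\dots-a_t),\qquad z_t\le\sum_{u=1}^tb_u-\max_{1\le u\le t}a_u. \tag{14}$$

**Proof of Theorem 2:**

*Step 1: a model recursion.* Let $V$ take values in $\{1,\dots,n\}$, with $\Pr(V\ge j)=1/j$. Fix $p,q>0$ with $p+q\le1$, and put $R=p/q$. Under source 1 let $(a_t,b_t)$ equal $(0,V)$ with probability $p$, $(V,0)$ with probability $q$, and $(0,0)$ otherwise. Under source 2 exchange $p$ and $q$.

The chain (12) is finite. Its state $n$ can be reached from every state and has a loop, so under source 1 its law converges to a stationary law $\pi$. By symmetry, $\lim\epsilon_t\le\pi(z\le0)$. We show that

$$\limsup_{n\to\infty}\pi(z\le0)\le\frac1{1+R^2}. \tag{15}$$

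Let $U(x)$ be the expected number of independent copies of $V$ needed for their sum to reach $x$, with $U(x)=0$ for $x\le0$. The function $U$ is nondecreasing, and subadditive on the nonnegative integers. For integers $1\le x\le n$,

$$U(x)=1+\mathbb EU(x-V),\qquad U(x)\le x,\qquad x\le h_xU(x)\le2x,$$

where $h_x=\mathbb E\min(V,x)=1+\frac12+\dots+\frac1x$. The last estimate is Wald's identity for the truncated summands, as in [6]. It follows that

$$\kappa(x)\doteq\mathbb E[U(x)+U(V-x)-U(V);\ V>x]$$

satisfies $0\le\kappa(x)\le U(x)\Pr(V>x)\le2/h_x$.

Let $F(z)=U(z)/p-U(-z)/q$. From $z>0$ the chain moves to $\max(z,V)$ with probability $p$ and to $z-V$ with probability $q$. The expected increment of $F$ is therefore

$$\mathbb E(U(V)-U(z))^+-\frac qp-\mathbb EU(V-z)=-\frac1R-\kappa(z).$$

Likewise the expected increment is $R+\kappa(-z)$ from $z<0$, and zero from $z=0$. Its average under $\pi$ vanishes, so

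$$\left(R+\frac1R\right)\pi(z<0)\le\frac1R+\mathbb E_\pi[2/h_z;\ z>0].$$

To obtain (15) it suffices to show that $\pi(|z|\le L)\to0$ for each fixed integer $L$. The expected increment of $U(z)$ is at least $-q$ from every state. From $|z|\le L$ it is at least $p(\mathbb EU(V)-L)-q$, by subadditivity. Hence

$$p\,(\mathbb EU(V)-L)\,\pi(|z|\le L)\le q.$$

Since $\mathbb EU(V)\ge\sum_{j<n}1/((j+1)h_j)\to\infty$, (15) follows.

*Step 2: part (a).* Choose disjoint sets $A$ and $B$ on which $dP/dQ$ and $dQ/dP$ are close to their respective essential suprema. Then $R^2\doteq P(A)Q(B)/(Q(A)P(B))$ is as close to $\gamma$ as we wish.

By Lyapunov's convexity theorem for atomless measures, every set has a subset carrying any prescribed common fraction of its $P$- and $Q$-measure. So we may shrink $A$ or $B$, without changing $R$, until $P(A)/P(B)=R$. Then $Q(B)/Q(A)=R$ as well. In the same way, divide each of $A$ and $B$ into pieces carrying the fractions $\Pr(V=j)$.

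Assign penalties $(0,j)$ on the $j$-th piece of $A$, $(j,0)$ on the $j$-th piece of $B$, and $(0,0)$ elsewhere. Step 1 now applies to $z_t$ under $P$ with $(p,q)=(P(A),P(B))$. It also applies to $-z_t$ under $Q$ with $(p,q)=(Q(B),Q(A))$. Both error probabilities are thus bounded by (15). Take $R^2$ close to $\gamma$, and then $n$ large.

*Step 3: part (b).* Put $R=\sqrt\gamma$ and $c=(R-1)/(R+1)$. Let the observations be i.i.d. with $X_t=S_t(1+cW_t)$, where $W_t$ is uniform on $(-1,1)$ and $S_t$ is an independent sign. Let $S_t=1$ with probability $R/(1+R)$ under source 1 and $1/(1+R)$ under source 2. The source means are $\pm c$, and $R_1=R_2=R$.

The predictor whose sign agrees with $S_t$ has absolute error below 1. The other has absolute error uniform on $(1,1+2c)$. Let $\psi$ vanish on $[0,1]$ and take the values $1,\dots,n$ on consecutive intervals of lengths $2c\Pr(V=j)$, keeping the value $n$ thereafter. This is exactly the recursion of Step 1. •

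**Proof of Theorem 3:** Put $p_t=|e_t^1|^2$ and $q_t=|e_t^2|^2$, and extend the i.i.d. pairs $(p_t,q_t)$ to all integer times. Let $R=\sqrt\gamma$. By **C4**, the two laws of a pair differ by an exchange of coordinates, and so each is at most $R$ times the other. Consequently, if a pair drawn from either law is *sorted* into a prescribed order, the resulting law is at most $1+R$ times either law. Also $\epsilon_t\ge\frac12P(z_t\le0)$.

Take $T>8N$ and put $B=\sum_{v=1}^{3T}P(z_v\le0)$. It suffices to prove

$$B\ge\frac{T}{128(N+1)^2(2\gamma)^{2N+1}}, \tag{16}$$

so we may assume $B\le T/8$. Let $s$ be a $P$-median of $z_u$, with $u$ uniform on $\{1,\dots,T\}$. Then $s>0$. By (14) and stationarity,

$$\sum_{n=0}^{T-1}P(\Lambda_n)\ge\tfrac12,\qquad \Lambda_n\doteq\{b_0\ge s+a_0+\dots+a_n\}. \tag{17}$$

*Step 1: changing the law of the future.* Fix the pairs at times $\le0$ and a number $v\ge0$. We claim that

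$$\sum_{n=0}^{T-1}Q(a_1+\dots+a_n\le v)\ge\frac1{8(N+1)R^{2N+1}}\sum_{n=0}^{T-1}P(a_1+\dots+a_n\le v). \tag{18}$$

The terms with $n<N$ differ by a factor of at most $R^N$. For the other terms put $A=a_1+\dots+a_N$, $S_j=a_{N+1}+\dots+a_{N+j}$ and $T'=T-N$. Let $m(w)=\mathbb E_P\min(1,a_{N+1}/w)$, with $m(0)=P(a_{N+1}>0)$.

The variables $a_{N+i(N+1)}$, $i\ge1$, are i.i.d. and independent of $A$. By Wald's identity, on average at most $2/m(w)$ of them are needed for their sum to exceed $w$. Hence

$$\sum_{j=0}^{T'-1}P(A+S_j\le v)\le\mathbb E_P\left[\min\left(T',\frac{2(N+1)}{m(v-A)}\right);\ A\le v\right].$$

Let $w_j$ be the least median of $S_j$ under $Q$. Markov's inequality gives $Q(S_j>w)\le jR^{N+1}m(w)$. So $w_j\le w$ whenever $j\le1/(2R^{N+1}m(w))$.

Harris's inequality [7] states that decreasing events of independent real variables are nonnegatively correlated. Since $A$ and $S_j$ are nondecreasing in $p_1,p_2,\dots$, it gives $Q(A+S_j\le v)\ge\frac12Q(A\le v-w_j)$. Summing over $j$,

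$$\sum_{j=0}^{T'-1}Q(A+S_j\le v)\ge\frac12\,\mathbb E_Q\left[\min\left(T',\frac1{2R^{N+1}m(v-A)}\right);\ A\le v\right].$$

As $A$ depends on $N$ random pairs, replacing $\mathbb E_Q$ by $\mathbb E_P$ costs at most $R^N$. This proves (18).

*Step 2: unfavorable windows.* Define

$$W_{t,n}=\{p_u\ge q_u\text{ for }t-N\le u\le t,\ \ a_t\ge s+b_t+\dots+b_{t+n}\}.$$

Start from (17) and apply (18) with $v=b_0-s-a_0$, so that the pairs at positive times have law $Q$. Next sort the pairs at times $-N,\dots,0$ so that $p_u\le q_u$. This preserves $\Lambda_n$, and lets us give these pairs law $Q$ at a cost of $(1+R)^{N+1}$. Finally exchange the coordinates of all pairs. We obtain

$$\sum_{n=0}^{T-1}P(W_{t,n})\ge\frac1{16(N+1)R^{2N+1}(1+R)^{N+1}}. \tag{19}$$

*Step 3: counting errors.* For $2N+2\le t\le T+N+1$ define

$$F_t=\{z_{t-2N-1}>0,\ \ z_{t-N-1}\le s,\ \ p_u\ge q_u\text{ for }t-2N\le u\le t-N-1\}.$$

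Sorting these $N$ pairs leaves $z_{t-2N-1}$ unchanged and cannot increase $z_{t-N-1}$. Therefore

$$\sum_tP(F_t)\ge\frac{T/2-N-B}{(1+R)^N}\ge\frac{T}{4(1+R)^N}. \tag{20}$$

The events $F_t$ and $W_{t,n}$ depend on disjoint sets of pairs, so they are independent. When both occur, $a_u\ge b_u$ for $t-N\le u<t$. Then (13) gives first $z_{t-1}\le s$, next $z_t\le-(b_{t+1}+\dots+b_{t+n})$, and finally $z_t,\dots,z_{t+n}\le0$.

In this situation the last time before $t+n$ at which $z$ is positive lies in $[t-2N-1,\,t-1]$. So each time $v=t+n\le3T$ arises from at most $2N+1$ pairs $(t,n)$. Thus $(2N+1)B$ is at least the product of the right sides of (19) and (20). Since $R(1+R)\le2\gamma$, (16) follows. •

**Proof of Theorem 4:** Put $D=d\sqrt{N+1}$. By symmetry $\frac12P(z_t\le0)\le\epsilon_t\le P(z_t\le0)$. We therefore work under source 1, where $e_t^1=\nu_t$ and $e_t^2=\nu_t+d$.

*Part (a) when $\mathbb Eb_t<\infty$.* Extend the noise to negative times. Almost surely $b_{-n}/n\to0$, while the averages of $a_{-n},\dots,a_0$ tend to $\mathbb Ea_0>0$. Hence $\sup_n(b_{-n}-a_{-n}-\dots-a_0)$ is finite.

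By (14) there is then an $s$ such that, for every $t$, with probability at least $\frac12$,

$$z_{t-1}\le s\quad\text{and}\quad|\nu_{t-N}|,\dots,|\nu_{t-1}|\le s.$$

Fix $r$ large enough, and in particular with $\psi(r)\ge s$. The independent event $\nu_t\in[-r-d/2,-r]$ then forces $|E_t^2|\le r\le|E_t^1|$, and so $z_t\le0$ by (13). Thus $\inf_t\epsilon_t>0$.

*Part (a) when $\mathbb Eb_t=\infty$.* Fix $\eta>0$ and put $g(r)=\exp\big(\frac12((r-D-\eta)^+)^2\big)$. Since $|E_t^2|\le|E_t^1|+D$, the constant $C=\mathbb Eg(|E_t^2|)$ is finite. So $\psi/g$ is unbounded, and there are arbitrarily large $r$ at which $\psi/g$ attains its maximum over $[0,r]$. For such $r$,

$$\min(1,b_v/\psi(r))\le g(|E_v^2|)/g(r).$$

With $t=\lfloor g(r)/(8C)\rfloor$, Markov's inequality gives $P(b_1+\dots+b_t\ge\psi(r)/2)\le\frac14$.

Choose $L$ with $2N\,P(|\nu_1|>L)\le\frac18$. For $1\le u\le t$, let $\Omega_u$ be the event that all of the following hold:

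- $\nu_u\in[-r-d/2,-r]$;
- $|\nu_v|\le L$ for $0<|v-u|\le N$;
- those of $b_1,\dots,b_t$ that do not involve $\nu_u$ have sum below $\psi(r)/2$;
- $\nu_v>-r$ for all $v\ne u$ in $\{1,\dots,t\}$.

The last three requirements are independent of $\nu_u$. For large $r$ they hold together with probability at least $\frac12$, because $tP(\nu_1\le-r)\to0$. The events $\Omega_u$ are disjoint.

On $\Omega_u$, for large $r$, every window containing $u$ has $|E_v^2|\le r-d/4$. The corresponding $b_v$ therefore have sum at most

$$(N+1)\,\psi(r)\,\frac{g(r-d/4)}{g(r)}<\frac{\psi(r)}2 .$$

Since $a_u\ge\psi(r)$, (14) gives $z_t<0$. Hence

$$\epsilon_t\ge\tfrac t4\,P(-r-d/2\le\nu_1\le-r)=\exp\big(-(D+\eta)r+O(\ln r)\big).$$

As $r/\sqrt{2\ln t}\to1$ and $\eta$ is arbitrary, (6) follows.

*Part (b).* Fix $0<\eta<D$, and put $\rho=\sqrt{2\ln t}$ and $r=\rho+D-\eta$. Projecting $E_u^2$ onto the direction $(1,\dots,1)$ gives

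$$P(|E_u^2|>r)\ge P(\nu_1>\rho-\eta)=t^{-1}\exp(\eta\rho+O(\ln\rho)).$$

Using disjoint windows, we conclude that

$$P\Big(\max_{u\le t}b_u\le\psi(r)\Big)\le\exp\big(-\exp(\eta\rho+O(\ln\rho))\big).$$

The density of $|E_u^1|$ is proportional to $x^N\exp(-x^2/2)$. Integration gives $\mathbb E\min(1,a_u/\psi(r))\le\exp(-r^2/2+O(\ln r))$. By Markov's inequality,

$$P\Big(\sum_{u\le2t}a_u\ge\psi(r)/2\Big)\le\exp\big(-(D-\eta)\rho+O(\ln\rho)\big).$$

Outside these two events, (14) with the sources exchanged gives $z_v\ge\psi(r)/2$ for all $t\le v\le2t$. Letting $\eta\to0$ proves equality in (6). The exceptional probabilities are summable along $t=2^j$, so $z_t\to\infty$ almost surely by the Borel–Cantelli lemma. This means that $\mu_t^1\to1$ and $\mu_t^2\to0$. •

## References

[1] T. Berg, O. Ordentlich and O. Shayevitz, "Statistical Inference with Limited Memory: A Survey", arXiv:2312.15225.

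[2] P.H. Brill and M.J.M. Posner, "Level Crossings in Point Processes Applied to Queues: Single-Server Case", *Operations Research*, vol.25, pp.662-674, 1977.

[3] T.M. Cover, "Hypothesis Testing with Finite Statistics", *Ann. Math. Statist.*, vol.40, pp.828-835, 1969.

[4] T.M. Cover, M.A. Freedman and M.E. Hellman, "Optimal Finite Memory Learning Algorithms for the Finite Sample Problem", *Inform. and Control*, vol.30, pp.49-85, 1976.

[5] D. Dubois, W. Liu, J. Ma and H. Prade, "The Basic Principles of Uncertain Information Fusion. An Organised Review of Merging Rules in Different Representation Frameworks", *Information Fusion*, vol.32, pp.12-39, 2016.

[6] K.B. Erickson, "The Strong Law of Large Numbers when the Mean is Undefined", *Trans. Amer. Math. Soc.*, vol.185, pp.371-381, 1973.

[7] T.E. Harris, "A Lower Bound for the Critical Probability in a Certain Percolation Process", *Proc. Cambridge Philos. Soc.*, vol.56, pp.13-20, 1960.

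[8] M.E. Hellman and T.M. Cover, "Learning with Finite Memory", *Ann. Math. Statist.*, vol.41, pp.765-782, 1970.

[9] J. Lawry, M. Crosscombe and D. Harvey, "Distributed Possibilistic Learning in Multi-Agent Systems", arXiv:2001.07145.

[10] V. Petridis and A. Kehagias, "Predictive Modular Fuzzy Systems for Time Series Classification", *IEEE Trans. on Fuzzy Systems*, vol.5, pp.381-397, 1997.

[11] D. Siegmund, "The Equivalence of Absorbing and Reflecting Barrier Problems for Stochastically Monotone Markov Processes", *Ann. Probab.*, vol.4, pp.914-924, 1976.

[12] M.P.W. Zerner, "Recurrence and Transience of Contractive Autoregressive Processes and Related Markov Chains", arXiv:1608.01394.
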